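\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\RH}{\operatorname{RH}}
\newcommand{\BC}{\operatorname{BC}}
\newcommand{\lca}{\operatorname{lca}}

\title{How Many Models Does a Team Need?\\ Optimal Rates for Pairwise Selection in Tree-Structured Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise heterogeneity is used to select small teams of language models, but it is not known how close such a team can come to the whole pool. We answer this question for pools whose answers follow a latent tree with label-valued nodes. The tree and its channels are arbitrary, except that every candidate's confusion matrix has absolute determinant at least $\theta$. We construct a pairwise index that bounds what a team loses against the whole pool, for every bounded payoff, when both use their best aggregator. Greedy pruning with this index gives $k$ members that lose at most $k^{-(1/2-o(1))\log_2\ln k}$, regardless of pool size. No selector does better in the worst case, even with the full joint distribution, and the constant $1/2$ is exact. Less information gives worse rates. With individual confusion matrices alone, the worst-case loss never vanishes. With the family tree as well, the optimal rate is $k^{-\alpha+o(1)}$ for $\alpha=\frac12\log_2\frac1{1-\theta^2}$, and mixing families evenly attains it. All rates are for $k\to\infty$, with $\theta$ and the number of options fixed.
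\end{abstract}

\section{Introduction}

A system built from large language models (LLMs) can afford only a few calls per question, although many candidates are available. The most accurate candidates often share their mistakes. \citet{teng} therefore profile a pool offline, measure heterogeneity between pairs of models, average it across tasks, and select a team greedily before any aggregator is chosen. They report gains over selection by quality. Their accuracy guarantee is a sufficient condition for three members to beat that baseline when all outputs follow a common probability template.

Their design rests on a stronger hope: that pairwise measurements can find a small team holding nearly everything the pool knows. This raises three questions. Does such a team exist, with a size that does not grow with the pool? Do pairwise measurements suffice to find it? And how much do they add to the usual heuristic of mixing model families?

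Some structure is needed, since in general no small team comes close to the pool (Appendix~\ref{app:limits}). We study \emph{lineage pools}, in which errors are inherited along an unobserved family tree. This class contains the Dawid--Skene model and its grouped extension, and allows any depth and any shape. Table~\ref{tab:rates} answers all three questions for it.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Information given to the selector & Worst-case loss with $k$ members & Attained by\\
\midrule
Confusion matrices & $\Theta(1)$ & any rule\\
Confusion matrices and family tree & $k^{-\frac12\log_2\frac1{1-\theta^2}+o(1)}$ & family mixing\\
Pairwise distances & $k^{-(\frac12+o(1))\log_2\ln k}$ & Algorithm~\ref{alg}\\
Full joint distribution & $k^{-(\frac12+o(1))\log_2\ln k}$ & Algorithm~\ref{alg}\\
\bottomrule
\end{tabular}
\caption{Minimax loss against the whole pool under optimal aggregation. The worst case is over lineage pools of all sizes whose confusion matrices have absolute determinant at least $\theta$.}
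\label{tab:rates}
\end{table}

Our contributions are the following.

\textbf{(1) A heterogeneity index with a guarantee.} For every team in such a pool, an index computed from pairwise tables bounds the loss against the whole pool. For binary answers with symmetric errors, a power of the index is also a lower bound (Theorem~\ref{thm:cert}).

\textbf{(2) Optimal selection rates.} Greedy pruning reaches loss $\varepsilon$ with $4^{(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)}$ members, fewer than any power of $1/\varepsilon$. We prove a matching lower bound, and find the rates of less informed selectors (Theorems~\ref{thm:rate} and~\ref{thm:weak}).

\textbf{(3) Robustness.} The rate survives pooling across tasks that share a tree, and a bounded stretching of that tree on a new task. The development set need only be logarithmic in the pool size. The rate also holds for open-ended answers if each candidate inherits the true answer unchanged with probability bounded away from $1/2$ from above (Section~\ref{sec:robust}).

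\section{Related Work}

\subsection{Ensemble Diversity and Team Selection}
Diversity measures and greedy selection are classical \citep{kuncheva,caruana}. Maurey's sampling argument approximates an average by $k$ members with squared error $O(1/k)$ \citep[see][]{barron}, but says nothing about other aggregators. For LLMs, \citet{turkmen} show that the $k$ most accurate models are optimal under independent symmetric errors. \citet{zhang} and \citet{neoh} study selection from labeled outputs and from limited feedback, respectively. \citet{jaffe} add one layer of hidden groups to the model of \citet{ds}. They suggest choosing accurate classifiers from different groups, which is the one-layer version of family mixing. Evidence on tree structure is mixed: \citet{bugaud} finds that errors cluster by family, while \citet{bala} argue that LLM judges have non-hierarchical dependence.

\subsection{Reconstruction on Trees}
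Recovering the true answer in a lineage pool is the root reconstruction problem \citep{ekps}. The closest results are those of \citet{gascuel} and \citet{fan} for trees of bounded height. Fan and Roch characterize when the error tends to zero, and bound it using a well-spread subset of leaves. Their bounds are small when the tree branches densely near the root. We compare a subset with all leaves on every tree of bounded height, including trees where shared errors leave a large error floor. Leaf selection has also been studied for parsimony reconstruction \citep{lsz}, including by greedy heuristics \citep{lmz}. To our knowledge, no rate for this comparison that is uniform over trees was known.

We borrow four tools: the log-determinant distance \citep{lake,steel}, tree fitting by single linkage \citep{agarwala}, disagreement between two independent copies of a Markov field \citep{berg}, and Bhattacharyya recursions from coding theory \citep{ru}.

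\section{Methodology}

\subsection{Preliminaries}
The true answer $Y$ lies in a set of $L\ge2$ options. Each candidate $i\in\M=\{1,\dots,m\}$ produces an output $X_i$ from a finite set. The output determines an answer $\hat y_i$ and may contain more, such as choice probabilities. A team is a nonempty set $S\subseteq\M$.

A \emph{lineage pool} has a finite rooted tree whose leaves are the candidates. Each internal node $v$ holds an option $Z_v$, and the root holds $Y$. Every other $Z_v$, and every $X_i$, is drawn from the state of its parent through an arbitrary channel, independently across edges. We put $Z_i=\hat y_i$ at leaves. By inserting identity channels and composing consecutive channels, we take the tree to be binary, except that the root may have one child.

Let $A_i(a,c)=\Pr(\hat y_i=c\mid Y=a)$. For $\theta\in(0,1)$, the pool is \emph{$\theta$-competent} if $|\det A_i|\ge\theta$ for all $i$. Accuracy at least $(1+\gamma)/2$ on every class gives $\theta=\gamma^L$, by Gershgorin's theorem. If wrong answers are spread evenly, any accuracy bounded away from $1/L$ suffices. Set
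\[
b_0=\sqrt{1-\theta^2},\qquad D=2\ln\frac1\theta,\qquad \Gamma=\frac{4D}{(1-b_0)^2},\qquad \kappa=\frac{2LD}{\ln(1/b_0)}.
\]
Unless stated otherwise, asymptotic notation hides dependence on $L$ and $\theta$ only.

\subsection{Profiling Signals}
\paragraph{Pairwise distance.}
We profile with balanced classes, so $Y$ is uniform. For option-valued variables $U,V$ with joint table $J$, define
\[
d(U,V)=-\ln\frac{(\det J)^2}{\prod_a\Pr(U=a)\,\Pr(V=a)}=-\ln|\det P_{V|U}|-\ln|\det P_{U|V}|.
\]
For $L=2$ this is $-\ln\phi^2$, where $\phi$ is the correlation coefficient. All node marginals are positive, because the channels from the root are nonsingular. The second form shows that $d$ is nonnegative and additive along paths of the tree.

Give node $v$ the \emph{depth} $t_v=d(Y,Z_v)$, and let edge lengths be differences of depths. Since $\prod_a\Pr(\hat y_i=a)\le L^{-L}$, all depths are at most $D$. Write $\lca(C)$ for the last common ancestor of a set $C$. By additivity,
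\[
h_{ij}:=\tfrac12\bigl[d(Y,\hat y_i)+d(Y,\hat y_j)-d(\hat y_i,\hat y_j)\bigr]=t_{\lca\{i,j\}}.
\]
Single-linkage clustering of $h$ therefore recovers the weighted tree, up to the arrangement of internal edges of length zero.

\paragraph{Ambiguity.}
The next quantity bounds how unsure a group $C$ leaves us about the state of an ancestor. Let $w=\lca(C)$, and let $u$ be $w$ or an ancestor of $w$. If $|C|\ge2$, let $C_1,C_2$ be the parts of $C$ below the two children of $w$. Define
\begin{equation}
b(C;u)=\min\bigl\{b_0,\ 2\sqrt{t_w-t_u}+\beta(C)\bigr\},\qquad
\beta(C)=\begin{cases}0,&|C|=1,\\ b(C_1;w)\,b(C_2;w),&|C|\ge2.\end{cases}
\label{eq:b}
\end{equation}

\paragraph{Novelty and residual heterogeneity.}
For $j\notin S$, follow the path from the root to $j$. Let $u_1,\dots,u_n$ be the successive nodes at which members of $S$ branch off, and let $C_l$ be the members branching off at $u_l$. Define the \emph{novelty} of $j$ and the \emph{residual heterogeneity} of $S$ by
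\begin{equation}
\nu(j\mid S)=\prod_{l=1}^n b(C_l;u_l),\qquad \RH(S)=\max_{j\notin S}\nu(j\mid S),
\label{eq:nu}
\end{equation}
with $\RH(\M)=0$. Across an internal edge of length zero, \eqref{eq:b} gives $b=\beta$, so the factors simply multiply. Hence $\nu$ depends only on $h$ and $b_0$, and not on which tree represents $h$.

\subsection{Team Selection}
Algorithm~\ref{alg} repeatedly removes the least novel member. Each round takes two passes over the tree, so all teams $S_1\subset\dots\subset S_m$ are found with $O(m^2)$ arithmetic operations.

\begin{algorithm}[h]
\caption{Pruning by pairwise novelty}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} matrix $h$, cap $b_0$, team size $k\le m$
\STATE Build the weighted tree from $h$ and set $S_m\leftarrow\M$
\FOR{$s=m,m-1,\dots,k+1$}
\STATE Choose $j_s\in S_s$ minimizing $\nu(j\mid S_s\setminus\{j\})$, and set $S_{s-1}\leftarrow S_s\setminus\{j_s\}$
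\ENDFOR
\STATE \textbf{return} $S_k$
\end{algorithmic}
\end{algorithm}

We compare it with \emph{family mixing}, which is given the binary tree without lengths. The \emph{level} of a node is the number of branching nodes strictly above it. For $k\ge2$ and $n=\lfloor\log_2k\rfloor$, family mixing takes every leaf of level less than $n$, and any one leaf from the subtree of each node of level $n$. This uses at most $k$ members.

\subsection{Aggregation}
Selection does not refer to an aggregator. Fix a class prior and a payoff in $[0,1]$ that depends on $Y$ and on one of finitely many actions. Let $V(S)$ be the best expected payoff of a rule that sees $X_S$. In the spirit of \citet{lecam}, define
\[
\Gap(S)=\sup_{\text{prior, payoff}}\bigl[V(\M)-V(S)\bigr].
\]
Whatever any team achieves with any aggregator, the team $S$ achieves to within $\Gap(S)$ with a suitable aggregator of its own.

\section{Theoretical Results}

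We ask three questions. \textbf{RQ1:} How close does a team selected from pairwise data come to the whole pool? \textbf{RQ2:} What is lost without pairwise measurements? \textbf{RQ3:} Does the guarantee survive task shift, limited data and open-ended answers? Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Effectiveness of Pairwise Selection (RQ1)}

\begin{theorem}[A pairwise certificate]\label{thm:cert}
In a $\theta$-competent lineage pool, every team $S$ and every $\delta\in(0,1)$ satisfy
\[
\Gap(S)\le\tfrac L2\,e^{\kappa/\delta}\,|S|\,\RH(S)^{1-\delta}.
\]
If also $L=2$, all channels are symmetric and $X_i=\hat y_i$, then $\Gap(S)\ge\frac{\theta^2}4\RH(S)^{K}$ for a constant $K=K(\theta)$.
\end{theorem}

\begin{theorem}[The optimal rate]\label{thm:rate}
Fix $L$ and $\theta$, and let $k\to\infty$.
\begin{enumerate}
\item[(a)] In every $\theta$-competent lineage pool with $m\ge k$, Algorithm~\ref{alg} returns a team with
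\begin{equation}
\Gap(S_k)\le k^{-\frac12\log_2\ln k+O(\ln\ln\ln k)}.
\label{eq:rate}
\end{equation}
\item[(b)] There are a $\theta$-competent lineage pool and a class prior under which every team of at most $k$ members, with any aggregator, falls short of the pool's Bayes accuracy by at least $k^{-\frac12\log_2\ln k-O(1)}$.
\end{enumerate}
Hence the least team size that guarantees $\Gap\le\varepsilon$ in all such pools is $4^{(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)}$.
\end{theorem}

\begin{remark}[Where the rate comes from]
In a balanced tree, a member of a size-$k$ team has about $n=\log_2k$ branching ancestors. Competence allows only $O(1/n)$ noise on a typical edge, so a typical side branch reports its ancestor with error $O(1/n)$. One more candidate matters only when these reports nearly tie, which takes about $n/2$ errors. This suggests $n^{-n/2}$. The theorem shows that no other shape or choice of channels is worse to leading order.
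\end{remark}

\subsection{Why Measuring Heterogeneity Matters (RQ2)}

\begin{theorem}[Less informed selectors]\label{thm:weak}
Consider possibly randomized selectors of at most $k$ members, and their worst-case expected gap over $\theta$-competent lineage pools. Let $\alpha=\frac12\log_2\frac1{1-\theta^2}$.
\begin{enumerate}
\item[(a)] If the selector sees only the confusion matrices, this gap is at least $(1-\theta)/2$ for every $k$.
\item[(b)] If it also sees the binary tree without lengths, the gap is $\Omega(k^{-\alpha}/\ln k)$.
\item[(c)] Family mixing has gap at most $k^{-\alpha}e^{O(\sqrt{\ln k})}$.
\end{enumerate}
\end{theorem}

\begin{remark}[One team for all tasks]
Family mixing does not use the channels. A single team therefore satisfies (c) on every $\theta$-competent task with the given tree. By (b), its exponent cannot be improved even if the new task's confusion matrices are revealed.
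\end{remark}

\subsection{Robustness and Efficiency (RQ3)}\label{sec:robust}

\begin{proposition}[Cross-task pooling]\label{prop:pool}
Let $\bar h$ be the average of $h$ over $T$ tasks that are $\theta$-competent lineage pools on one tree. Fix $\lambda\ge1$ and run Algorithm~\ref{alg} on $\lambda\bar h$. Then \eqref{eq:rate} holds, with constants also depending on $\lambda$, for every $\theta$-competent task on that tree whose edge lengths are at most $\lambda$ times the pooled lengths. For $\lambda=T$ this includes all source tasks.
\end{proposition}

\begin{proposition}[Limited development data]\label{prop:data}
In a $\theta$-competent lineage pool, estimate $h$ from $N$ independent examples of each class, and run Algorithm~\ref{alg} on the tree fitted in Appendix~\ref{app:robust}. As $\varepsilon\to0$, the choices
\[
k=4^{(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)},\qquad N=\varepsilon^{-4-o(1)}\ln(2m/\rho)
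\]
suffice for $\Gap(S_{\min(k,m)})\le\varepsilon$ with probability at least $1-\rho$.
\end{proposition}

\begin{theorem}[Open-ended answers]\label{thm:open}
Consider a lineage pool with a countable answer set. In place of competence, suppose we are given lengths $\ell_e\ge0$ such that edge $e$ passes on each answer unchanged with probability at least $e^{-\ell_e}$. Suppose every path from the root has length at most $D$, where $0<D<\ln2$. Use these lengths in \eqref{eq:b}, with $b_0=2\sqrt{e^{-D}(1-e^{-D})}$. Then every team satisfies
\[
\Gap(S)\le2\,|S|\,\RH(S),
\]
and Algorithm~\ref{alg} attains \eqref{eq:rate} with constants depending only on $D$.
\end{theorem}

\begin{remark}[Lengths from agreement rates]
Suppose each edge copies its input with probability exactly $e^{-\ell_e}$, and otherwise draws afresh from the law of a nonconstant $Y$. Then the path length between two nodes is minus the logarithm of their Cohen's kappa. In this case agreement rates supply the lengths.
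\end{remark}

\section{Conclusion}

In competent lineage pools, a team whose size does not depend on the pool holds nearly all of its information about the answer. Pairwise measurements find such a team at the best possible worst-case rate, before any aggregator is chosen. Mixing families gives a polynomial rate, and individual quality gives no worst-case convergence. It remains open which pools with merged or multi-teacher models admit similar guarantees.

\appendix
\section{Theoretical Analysis and Proofs}\label{app:proofs}

We first show that novelty bounds the information a team is missing. We then show that every large team has a member of very small novelty. The lower bounds and extensions follow.

\subsection{Ambiguity and Bhattacharyya Coefficients}

Write $\BC(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. This coefficient is multiplicative over independent observations and jointly concave. It cannot decrease under processing, and it is at most $\sqrt{1-\mathrm{TV}(P,Q)^2}$. Subadditivity of the square root and Cauchy--Schwarz give, for all distributions,
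\begin{equation}
\BC\bigl((1-s)P+sP',\ (1-t)Q+tQ'\bigr)\le\BC(P,Q)+\sqrt s+\sqrt t.
\label{eq:mix}
\end{equation}

\begin{lemma}[Channels]\label{lem:channel}
Let $M$ be the channel from $Z_u$ to a descendant $Z_v$. Put $\ell=t_v-t_u$ and $e_a=1-\max_cM_{ac}$. Then $\sum_ae_a\le2\ell$, and for $a\ne a'$,
\[
\max_c|M_{ac}-M_{a'c}|\ge|\det M|\ge\max\{\theta,e^{-\ell}\}.
\]
\end{lemma}

\begin{proof}
Stochastic matrices have absolute determinant at most one. Since $M$ is a factor of some $A_i$, we get $|\det M|\ge\theta$. The definition of $d$ gives $|\det M|\ge e^{-\ell}$. By Hadamard's inequality,
\[
e^{-2\ell}\le\prod_a\sum_cM_{ac}^2\le\prod_a(1-e_a)\le e^{-\sum_ae_a}.
\]
The determinant is linear in each row other than $a$ and $a'$, so its absolute value is largest when those rows are coordinate vectors. It is then zero or, up to sign, a minor
\[
M_{ac}M_{a'c'}-M_{ac'}M_{a'c}=(M_{ac}-M_{a'c})M_{a'c'}+(M_{a'c'}-M_{ac'})M_{a'c}
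\]
with $c\ne c'$. Since $M_{a'c}+M_{a'c'}\le1$, the first inequality follows.
\end{proof}

\begin{lemma}[Ambiguity]\label{lem:amb}
Let $u$ be a strict ancestor of $\lca(C)$, and let $a\ne a'$. The laws of $X_C$ given $Z_u=a$ and given $Z_u=a'$ have Bhattacharyya coefficient at most $b(C;u)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:channel}, the answer of a single member separates the two laws by $\theta$ in total variation. This gives the bound $b_0$.

For the other bound, put $w=\lca(C)$ and $\ell=t_w-t_u$. We may assume $\ell<1/4$. Rows $a$ and $a'$ of the channel from $u$ to $w$ then have their maxima in different columns. Otherwise their entries would differ by at most $\max\{e_a,e_{a'}\}\le2\ell<e^{-\ell}$, contrary to Lemma~\ref{lem:channel}.

If $|C|=1$, keep only the answer $Z_w$, whose laws given distinct values of $Z_w$ have coefficient $0$. If $|C|\ge2$, induction and conditional independence bound the coefficient given distinct values of $Z_w$ by $\beta(C)$. In both cases \eqref{eq:mix} gives the bound $\beta(C)+\sqrt{e_a}+\sqrt{e_{a'}}\le\beta(C)+2\sqrt\ell$.
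\end{proof}

\subsection{From Novelty to the Gap}\label{app:cert}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cert}]
Fix a prior, a payoff and a team $S\ne\M$.

\emph{Step 1: replace the outsiders by a few hidden states.}
For $j\notin S$, call the node $u_n$ in \eqref{eq:nu} the attachment node of $j$. Let $\mathcal A$ be the set of attachment nodes with no other attachment node above them. Their subtrees are disjoint and each contains a member, so $|\mathcal A|\le|S|$. Every outsider lies in one of these subtrees. Given $(X_S,Z_{\mathcal A})$, the outsiders' outputs are therefore independent of $Y$. So $V(\M)$ is at most the best payoff obtainable from $(X_S,Z_{\mathcal A})$.

\emph{Step 2: compare two copies of a path.}
Reveal the states in $\mathcal A$ one at a time. Let $v$ be the next node, and let $W$ consist of $X_S$ and the states revealed earlier. Choose an outsider $j$ attached at $v$, with nodes $u_1,\dots,u_n=v$. Then $W=(W_1,\dots,W_n)$, where $W_l$ comes from the side subtree at $u_l$ and includes $X_{C_l}$. Given $Y$ and $Z=(Z_{u_1},\dots,Z_{u_n})$, the $W_l$ are independent, and the law of $W_l$ depends only on $Z_{u_l}$. Thus $(Y,Z_{u_1},\dots,Z_{u_n})$ is a Markov chain given $W$.

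Take a second copy $(Y',Z')$, independent of the first given $W$, and let
\[
\Delta_v=\Pr\bigl(Z_{u_l}\ne Z'_{u_l}\text{ for all }l\bigr).
\]
When the copies meet, exchange their tails after the first meeting. This is a measure-preserving involution of the meeting event, and it sends $(W,Y,Z_v)$ to $(W,Y,Z'_v)$. These two triples are thus within $\Delta_v$ in total variation. A rule that knows $W$ can sample $Z'_v$ by itself, so revealing $Z_v$ gains at most $\Delta_v$. Hence
\begin{equation}
V(\M)-V(S)\le\sum_{v\in\mathcal A}\Delta_v.
\label{eq:sum}
\end{equation}

\emph{Step 3: bound the disagreement.}
For $z\ne z'$ we have $\Pr(w)\ge\Pr(z,w)+\Pr(z',w)\ge2\sqrt{\Pr(z,w)\Pr(z',w)}$. Summing over pairs $z,z'$ that differ in every coordinate, and using Lemma~\ref{lem:amb},
\[
\Delta_v=\sum_{z,z'}\sum_w\frac{\Pr(z,w)\Pr(z',w)}{\Pr(w)}\le\frac12\,\nu(j\mid S)\Bigl(\sum_z\sqrt{\Pr(z)}\Bigr)^2.
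\]
By Lemma~\ref{lem:channel}, a channel of length $\ell$ has $\sum_c\sqrt{M_{ac}}\le1+\sqrt{2L\ell}$ for each $a$. The lengths along the path sum to at most $D$, so Cauchy--Schwarz gives $\sum_z\sqrt{\Pr(z)}\le\sqrt L\,e^{\sqrt{2LDn}}$. Therefore
\begin{equation}
\Delta_v\le\tfrac L2\,e^{\sqrt{8LDn}}\,\nu(j\mid S).
\label{eq:delta}
\end{equation}
Finally, $\sqrt{8LDn}\le\delta n\ln(1/b_0)+\kappa/\delta$ and $\nu(j\mid S)\le b_0^n$. So $\Delta_v\le\frac L2e^{\kappa/\delta}\nu(j\mid S)^{1-\delta}$, and \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Every Large Team Has a Redundant Member}

The three lemmas here are combinatorial. They hold for any $b_0\in(0,1)$ and any weighted tree of depth at most $D$, with $\Gamma=4D/(1-b_0)^2$.

\begin{lemma}[A Kraft-type inequality]\label{lem:kraft}
Let $q,z>0$ and $\mu\ge0$ satisfy
\begin{equation}
s^qe^{-\mu t^2}+t^qe^{-\mu s^2}\le z\qquad\text{for all }s,t\in[0,b_0].
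\label{eq:two}
\end{equation}
For a team with $|S|\ge2$, let $n_j$ be the number of factors in $\nu(j\mid S\setminus\{j\})$. Then
\[
\sum_{j\in S}z^{-n_j}\,\nu(j\mid S\setminus\{j\})^q\le e^{\mu\Gamma}.
\]
\end{lemma}

\begin{proof}
Consider the binary tree spanned by $S$, rooted at $\lca(S)$, with one-child nodes suppressed. For a node $v$ with parent $u$, let $C_v$ be the members in its subtree, and put $b_v=b(C_v;u)$ and $\ell_v=t_v-t_u$. Write $\bar v$ for the sibling of $v$. If $v_1,\dots,v_n=j$ are the nonroot nodes on the path to $j$, then $n=n_j$ and $\nu(j\mid S\setminus\{j\})=\prod_lb_{\bar v_l}$.

By \eqref{eq:b}, $b_{v_l}\le2\sqrt{\ell_{v_l}}+b_0\,b_{v_{l+1}}$, where the last term is absent for $l=n$. The Euclidean norm $B$ of $(b_{v_l})_l$ thus satisfies $B\le2\sqrt D+b_0B$. Hence
\begin{equation}
\sum_lb_{v_l}^2\le\Gamma\quad\text{on every path.}
\label{eq:energy}
\end{equation}
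Now walk down from the root, moving to child $v$ with probability $z^{-1}b_{\bar v}^{\,q}e^{-\mu b_v^2}$, and stopping with the remaining probability. This is possible by \eqref{eq:two}. By \eqref{eq:energy}, the walk reaches $j$ with probability at least $z^{-n_j}\nu(j\mid S\setminus\{j\})^qe^{-\mu\Gamma}$. These probabilities sum to at most one.
\end{proof}

\begin{lemma}[Triangle inequality]\label{lem:tri}
For distinct $i,j\notin S$, we have $\nu(i\mid S)\le\nu(i\mid S\cup\{j\})+\nu(j\mid S)$.
\end{lemma}

\begin{proof}
Put $b(\emptyset;u)=\nu(j\mid\emptyset)=1$. We claim that for $j\notin C$ and any common ancestor $u$ of $C\cup\{j\}$,
\begin{equation}
b(C;u)-b(C\cup\{j\};u)\le\nu(j\mid C)\le b(C;u).
\label{eq:claim}
\end{equation}
We use induction on $|C|$. The empty case is clear. Otherwise let $w=\lca(C\cup\{j\})$. Split $C$ into the part $C_1$ below the same child of $w$ as $j$, and the nonempty remainder $C_2$. Then $\nu(j\mid C)=b(C_2;w)\,\nu(j\mid C_1)$.

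If $C_1$ is empty, then $\nu(j\mid C)=b(C;w)\le b(C;u)$. By subadditivity,
\[
b(C;u)\le\min\{b_0,2\sqrt{t_w-t_u}\}+b(C;w)\le b(C\cup\{j\};u)+\nu(j\mid C).
\]
If $C_1$ is nonempty, then $w=\lca(C)$. Induction gives $\nu(j\mid C)\le\beta(C)\le b(C;u)$ and
\[
\beta(C)-\beta(C\cup\{j\})=b(C_2;w)\bigl[b(C_1;w)-b(C_1\cup\{j\};w)\bigr]\le\nu(j\mid C).
\]
As $b$ is nondecreasing and $1$-Lipschitz in $\beta$, this proves \eqref{eq:claim}.

Now let $u=\lca\{i,j\}$. Let $C_i$ and $C_j$ be the members of $S$ below the children of $u$ leading to $i$ and to $j$. Let $\Pi$ be the product of the factors in \eqref{eq:nu} from nodes strictly above $u$, which is the same in all three novelties. Using both halves of \eqref{eq:claim},
\begin{align*}
\nu(i\mid S)-\nu(i\mid S\cup\{j\})&=\Pi\,\nu(i\mid C_i)\bigl[b(C_j;u)-b(C_j\cup\{j\};u)\bigr]\\
&\le\Pi\,b(C_i;u)\,\nu(j\mid C_j)=\nu(j\mid S).\qedhere
\end{align*}
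\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
For real $r\ge2$, let $\mu_r=4^r\ln\bigl(1/(1-b_0^{1/r})\bigr)$. Algorithm~\ref{alg} gives $\RH(S_k)\le e^{r\mu_r\Gamma}k^{1-r}$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:two} holds with $q=1/r$, $z=1$ and $\mu=\mu_r$. Indeed, let $s\ge t$. If $s\le2^{-r}$, both terms are at most $1/2$. Otherwise their sum is at most $b_0^{1/r}+e^{-\mu_r4^{-r}}=1$.

By Lemma~\ref{lem:kraft}, the member removed from $S_s$ has $\nu(j_s\mid S_{s-1})\le(e^{\mu_r\Gamma}/s)^r$. Every outsider of $S_k$ is $j_p$ for some $p>k$. Repeated use of Lemma~\ref{lem:tri} gives
\[
\nu(j_p\mid S_k)\le\sum_{s=k+1}^p\nu(j_s\mid S_{s-1})\le e^{r\mu_r\Gamma}\sum_{s>k}s^{-r}\le e^{r\mu_r\Gamma}k^{1-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Choose $r$ by $4^r=\ln k/\ln\ln k$. Then $r=\frac12\log_2\ln k-O(\ln\ln\ln k)$ and $r\mu_r=O(r4^r\ln r)=O(\ln k\,\ln\ln\ln k)$. Theorem~\ref{thm:cert} with $\delta=1/r$ and Lemma~\ref{lem:prune} give
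\[
\Gap(S_k)\le\tfrac L2\,e^{\kappa r+r\mu_r\Gamma}\,k^{3-r},
\]
which is \eqref{eq:rate}.
\end{proof}

\subsection{Lower Bounds for Teams}

A \emph{$p$-flip} is the channel that exchanges options $1$ and $2$ with probability $p$ and fixes all other options. Its determinant is $1-2p$. In this subsection all channels are flips, outputs are answers, and priors are supported on $\{1,2\}$.

Let $\mathrm{err}_S(c)$ be the Bayes error of $S$ under the prior $(c,1-c)$. We have $\int_0^1\min\{cx,(1-c)y\}\,dc=xy/(2x+2y)$. So $\int_0^1\mathrm{err}_S(c)\,dc$ is the expected posterior variance of $\mathbf 1\{Y=1\}$ under the uniform prior.

Under that prior, for $j\notin S$, let $G(w)$ be the $2\times2$ table $\Pr(Y=\cdot,\,\hat y_j=\cdot,\,X_S=w)$. Let $|G(w)|$ be the sum of its entries. The conditional covariance of $\mathbf 1\{Y=1\}$ and $\mathbf 1\{\hat y_j=1\}$ is $\sigma(w)=\det G(w)/|G(w)|^2$. Observing a bit, whose variance is at most $1/4$, lowers the expected posterior variance by at least $4\sigma^2$. Therefore
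\begin{equation}
\max_c\bigl[\mathrm{err}_S(c)-\mathrm{err}_{S\cup\{j\}}(c)\bigr]\ge4\,\E\sigma^2=4\sum_w\frac{(\det G(w))^2}{|G(w)|^3}.
\label{eq:low}
\end{equation}
Along the path to $j$, the table factors as
\begin{equation}
G(w)=\tfrac12\,M_0F_1M_1\cdots F_nM_n.
\label{eq:factor}
\end{equation}
Here $F_l$ is the diagonal matrix of the likelihoods of $w_l$, the value of $X_{C_l}$, given $Z_{u_l}$. The $M_l$ are the intervening channels, whose product is $A_j$ restricted to $\{1,2\}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $n$ be the least even integer with $2^n>k$. Take the complete binary tree with $n$ levels of edges. Put a $p$-flip on every edge, where $p<1/2$ and $(1-2p)^n=\theta$. Then $p=\Theta(1/n)$, so $p\le1/81$ for large $k$. Every team of at most $k$ members omits a leaf, and all leaves are equivalent by symmetry. It thus suffices to bound \eqref{eq:low} for $S=\M\setminus\{j\}$. Here $M_0$ is the identity, and every other $M_l$ is the $p$-flip $M$.

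The two likelihoods of any side branch have Bhattacharyya coefficient at most $3\sqrt p$. This follows by induction from \eqref{eq:mix}, since $(3\sqrt p)^2+2\sqrt p\le3\sqrt p$.

Let $a_l=1$ for odd $l$ and $a_l=2$ for even $l$. Write $f_l$ for the likelihood of $w_l$ under state $a_l$, and $r_lf_l$ for its likelihood under the other state. The top edge of the branch forces $r_l\ge p$. Under $f_l$, the mean of $\sqrt{r_l}$ is at most $3\sqrt p$. By Markov's inequality, the set where $r_l\le36p$ has $f_l$-mass at least $1/2$.

Restrict to those $w$ with $r_l\le36p$ for every $l$, and put $f=\prod_lf_l$. The sum of $f$ over these $w$ is at least $2^{-n}$. By \eqref{eq:factor}, $\det G\ge\frac\theta4f^2p^n$. For odd $l$, the matrix
\[
\frac{F_lMF_{l+1}}{f_lf_{l+1}}=\begin{pmatrix}(1-p)r_{l+1}&p\\ p\,r_lr_{l+1}&(1-p)r_l\end{pmatrix}
\]
has row sums at most $37p$. Hence $|G|\le f\,(37p)^{n/2}$. The right side of \eqref{eq:low} is therefore at least
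\[
\frac{\theta^2}4\Bigl(\frac{\sqrt p}{2\cdot37^{3/2}}\Bigr)^n=\exp\bigl(-\tfrac n2\ln n-O(n)\bigr)=k^{-\frac12\log_2\ln k-O(1)}.
\]
Solving $\ln k\,\ln\ln k=(2\ln2+o(1))\ln(1/\varepsilon)$ gives the stated team size.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cert}]
Choose $q\ge1$ with $4(1+2q)b_0^{q-1}\le\theta$. Let $g(C;u)$ be the true coefficient in Lemma~\ref{lem:amb}. We claim that $g(C;u)\ge2\,b(C;u)^q$.

Put $w=\lca(C)$, $\ell=t_w-t_u$ and $\beta=\beta(C)$. The symmetric channel from $u$ to $w$ has squared determinant $e^{-\ell}$. So processing gives $g\ge\sqrt{1-e^{-\ell}}\ge\theta\sqrt\ell$. If $|C|\ge2$, concavity and induction give $g\ge g(C_1;w)g(C_2;w)\ge4\beta^q$. The bound $g\ge4\beta^q$ is trivial for $|C|=1$.

If $2\sqrt\ell\le\beta\ln2/q$, then $2b^q\le4\beta^q\le g$. Otherwise $b\le2\sqrt\ell\,(1+2q)$, so $2b^q\le4(1+2q)b_0^{q-1}\sqrt\ell\le g$. This proves the claim.

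For $j\notin S$, equation \eqref{eq:factor} now gives
\[
\E\sqrt{|\sigma|}=\sum_w\sqrt{|\det G(w)|}=\tfrac12\sqrt{|\det A_j|}\,\prod_lg(C_l;u_l)\ge\tfrac12\sqrt\theta\,\nu(j\mid S)^q.
\]
By \eqref{eq:low} and Jensen's inequality, $\Gap(S)\ge4(\E\sqrt{|\sigma|})^4\ge\frac{\theta^2}4\nu(j\mid S)^{4q}$. Take $K=4q$.
\end{proof}

\subsection{Quality-Only Selection and Family Mixing}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
In (a) and (b), a \emph{noisy copy} is the output of a $p$-flip with $p=(1-\theta)/2$, and the prior is uniform on $\{1,2\}$. Outputs are answers, and all candidates have the same confusion matrix.

(a) Let a uniformly random set of $\lceil\sqrt m\rceil$ candidates be independent noisy copies of $Y$. Let all others repeat one further noisy copy. As $m\to\infty$, the pool's error tends to zero. The team misses the random set with probability tending to one, and then its error is $p$.

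(b) Let $n$ be the least even integer with $2^n\ge2k$. In a complete binary tree with $N>n$ levels of edges, choose a uniformly random node $v$ of level $n$. Put $p$-flips on the $n$ edges branching off the path from the root to $v$, and on the leaf edges below $v$. Use identity channels elsewhere.

The selector's information does not depend on $v$. With probability at least $1/2$, its team has no member below $v$, and so sees at most $n$ independent noisy copies of $Y$. Since $b_0=2\sqrt{p(1-p)}$, ties alone then give error at least
\[
\tfrac12\binom n{n/2}\bigl(p(1-p)\bigr)^{n/2}\ge\frac{b_0^n}{2(n+1)}.
\]
The pool's error tends to zero as $N\to\infty$. As $b_0=2^{-\alpha}$, the claim follows.

(c) Let $n=\lfloor\log_2k\rfloor$, and compute novelties with the true lengths of the task. The set $\mathcal A$ in Appendix~\ref{app:cert} consists of the internal nodes of level $n$. Each such node $v$ has exactly one member $i_v$ below it, and $\nu(i_v\mid S\setminus\{i_v\})$ has $n$ factors. The novelty of an outsider attached at $v$ has these factors and one more. By \eqref{eq:sum} and \eqref{eq:delta},
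\[
\Gap(S)\le\tfrac L2\,e^{\sqrt{8LD(n+1)}}\sum_{v\in\mathcal A}\nu(i_v\mid S\setminus\{i_v\}).
\]
Condition \eqref{eq:two} holds with $q=1$, $\mu=4\ln n/b_0^2$ and $z=b_0(1+1/n)$. Indeed, if $s,t\le b_0/2$ the sum is at most $b_0$, and otherwise one exponential is at most $1/n$. By Lemma~\ref{lem:kraft}, the sum over $\mathcal A$ is at most $e\,b_0^n\,n^{4\Gamma/b_0^2}$. Hence $\Gap(S)\le b_0^ne^{O(\sqrt n)}$.
\end{proof}

\subsection{Pooled and Estimated Profiles}\label{app:robust}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
The matrix $\lambda\bar h$ is represented on the common tree, with depth at most $\lambda D$. Lemma~\ref{lem:prune} applies to it with $\lambda\Gamma$ in place of $\Gamma$. Novelty is nondecreasing in every edge length, so the same bound holds for the target task's $\RH(S_k)$. Conclude as in Theorem~\ref{thm:rate}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
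\emph{Step 1: estimate and fit.}
Expanding $\det A_i$ along a column shows that every answer has probability at least $\theta/L$. All distances are at most $2D$, so the determinants of the pairwise tables are also bounded away from zero. Thus $h$ is Lipschitz in these tables near their true values. Let $\hat h$ be the plug-in estimate clipped to $[0,D]$, with undefined entries set to zero. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ all its entries are within $\eta=O(\sqrt{\ln(2m/\rho)/N})$ of $h$.

For $i\ne j$, let $\tilde h_{ij}$ be the maximum, over paths from $i$ to $j$ in the complete graph, of the least value of $\hat h$ on the path. Put $\tilde h_{ii}=\max\{\hat h_{ii},\max_{j\ne i}\tilde h_{ij}\}$. The single-linkage tree represents $\tilde h$ and has depth at most $D$. The map $\hat h\mapsto\tilde h$ fixes $h$ and is $1$-Lipschitz in the maximum norm. So $\tilde h$ is also within $\eta$ of $h$.

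\emph{Step 2: compare novelties.}
Fix a team $S$ of size $k$ and $j\notin S$. Restrict both trees to $U=S\cup\{j\}$, so that each has $2k$ edges below $\lca(U)$. For nonempty $C\subsetneq U$, let
\[
\ell(C)=\Bigl(\min_{i,i'\in C}h_{ii'}-\max_{i\in C,\ i'\in U\setminus C}h_{ii'}\Bigr)_+.
\]
This is the length of the edge whose set of descendant leaves is $C$, or zero if there is no such edge. Its counterpart $\tilde\ell(C)$ differs from it by at most $2\eta$. In both trees, shorten each edge to $\min\{\ell(C),\tilde\ell(C)\}$. The resulting trees agree after contraction of zero-length internal edges, so they give the same novelty.

Each shortening changes novelty by at most $2\sqrt{2\eta}$, because \eqref{eq:b} and \eqref{eq:nu} are $1$-Lipschitz in each factor. The two original novelties thus differ by at most $8k\sqrt{2\eta}\le12k\sqrt\eta$.

\emph{Step 3: conclude.}
Apply Lemma~\ref{lem:prune} to the fitted tree, and Theorem~\ref{thm:cert} with $\delta=1/r$ as before. Then $\Gap(S_k)$ is at most the right side of \eqref{eq:rate} plus $\frac L2e^{\kappa r}k\,(12k\sqrt\eta)^{1-1/r}$. Choose $k$ of the stated order so that the first term is at most $\varepsilon/2$. Since $r\to\infty$ and $k^2e^{\kappa r}=\varepsilon^{-o(1)}$, the second term is at most $\varepsilon/2$ for some $\eta=\varepsilon^{2+o(1)}$.
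\end{proof}

\subsection{Open-Ended Answers}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Steps 1 and 2 of Appendix~\ref{app:cert} use only the Markov property. It therefore suffices to prove $\Delta_v\le2\nu(j\mid S)$, and the rate then follows from Lemma~\ref{lem:prune}. We may assume that all lengths are positive, by increasing them slightly with $b_0$ fixed and taking a limit.

A \emph{bet} is a guess $g$ and a stake $s\ge1$, both computed from the outputs. Its cost at answer $a$ is $R(a)=1/s$ if $g=a$, and $R(a)=s$ otherwise. Two bets can be merged so that $R\le R_1R_2$ at every answer. If the guesses agree, multiply the stakes. Otherwise keep the guess with the larger stake, and divide that stake by the smaller one.

We claim that for every strict ancestor $u$ of $w=\lca(C)$, some bet based on $X_C$ has
\[
\E[R(a)\mid Z_u=a]\le b(C;u)\qquad\text{for all }a.
\]
Suppose first that $b(C;u)=b_0$. Any one member's answer equals $Z_u$ with probability at least $\pi=e^{-D}>1/2$. Betting on it with stake $\sqrt{\pi/(1-\pi)}$ costs at most $b_0$ in expectation.

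Otherwise $\ell=t_w-t_u<1$, and $\Pr(Z_w\ne a\mid Z_u=a)\le\ell$. For a single member, bet on its answer with stake $\ell^{-1/2}$, at expected cost at most $2\sqrt\ell$. For a larger group, merge the two bets given by induction. At the answer $Z_w$, their conditional expected cost is at most $\beta(C)$. Now cap the stake at $\ell^{-1/2}$. When $Z_w=a$, the cap adds at most $\sqrt\ell$. The event $Z_w\ne a$ contributes at most $\ell\cdot\ell^{-1/2}$. This proves the claim.

Let $R_l$ be the cost of the bet for $(C_l,u_l)$. If the two copies differ at $u_l$, at most one matches the guess, so $R_l(Z_{u_l})R_l(Z'_{u_l})\ge1$. If they differ everywhere, then one of $\prod_lR_l(Z_{u_l})$ and $\prod_lR_l(Z'_{u_l})$ is at least one. The pairs $(W,Z)$ and $(W,Z')$ have the same law, and the bets are independent given $Z$. Each product therefore has mean at most $\nu(j\mid S)$. Markov's inequality gives $\Delta_v\le2\nu(j\mid S)$.
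\end{proof}

\section{Limitations}\label{app:limits}

The tree assumption cannot simply be dropped, even if each model has only two parents. Let $Y$ be a uniform bit, and let $Z$ be a $p$-flip of $Y$ with $p=(1-\theta)/2$. Let each candidate independently copy $Y$ with probability $m^{-1/2}$, and copy $Z$ otherwise. This pool is $\theta$-competent. Following the dissenting minority whenever there is one gives error tending to zero as $m\to\infty$. Yet any $k$ members all copy $Z$ with probability at least $1-k/\sqrt m$, so their error is at least $p-k/\sqrt m$. We have not tested how well real LLM pools fit a tree.

The gap lets the team use its best aggregator. It does not guarantee that a fixed rule, such as probability averaging, performs well on that team.

Finally, the rates are worst-case and asymptotic, and the constants in the proofs are large. They determine how the required team size scales. They do not show that Algorithm~\ref{alg} finds the best three-member team in a given pool.

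\end{document}
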